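# Online Kernel Sampling at the Numerical Rank for Vertex Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider online kernel classification when labels are costly and follow no noise model. The mistake bound of Yang and Li (2020) for this problem contains a log-determinant of order $r\log T$, where $r$ is the rank of the kernel matrix, and their sampler may query a linear number of labels. We give a sampler whose mistakes and queries are both bounded in advance on every sequence. For a normalized kernel and any $b\ge1$, its expected mistakes exceed the hinge loss of every $[-1,1]$-valued predictor $\mathbf u$ by at most $9b\|\mathbf u\|^2$. Its expected number of queries is at most $60\sum_{\lambda_j>b}\log(\lambda_j/b)$, where the $\lambda_j$ are the kernel eigenvalues. This can be $O(\log T)$ when the rank, the effective dimension and the log-determinant are all $\Omega(T)$. Unrestricted predictors pay one more term, which can be multiplied by any $h\in(0,1]$ at the price of a factor $1/h$ in labels. We prove that the spectral sum is optimal for every integer spectrum, and that the dependence on $h$ is optimal up to $\log(2/h)$.

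## 1 Introduction

Many prediction tasks concern the vertices of a graph, such as accounts in a social network or articles in a citation index. The vertices are easy to observe, while each label needs human work. An online learner must therefore predict every label and ask for only a few.

Online kernel learning suits these tasks because a kernel can encode the graph (Herbster and Pontil, 2006). Yang and Li (2020) combined a second-order kernel learner with the randomized queries of Cesa-Bianchi et al. (2006). With unit example weights and a sampling parameter $h_0>0$, their Theorem 2 bounds the number $M$ of mistakes by

$$
\mathbb E[M]\le \mathbb E\Big[\sum_{t\in\mathcal Z}\ell_t(\mathbf u)+\frac{h_0(|\mathcal Z|+b)}2\|\mathbf u\|^2+\frac1{2h_0}\log\det(\mathbf I+\mathbf K'/b)\Big]. \tag{1}
$$

Here $\ell_t$ is the hinge loss, $\mathcal Z$ is the set of queried mistakes, and $\mathbf K'$ is a principal submatrix of the kernel matrix. The accompanying label bound is the sum of the algorithm's own query probabilities.

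That sum cannot be small in the worst case. Repeat one unit vector $T$ times with independent fair labels, and put $\mathbf u=\mathbf 0$ in (1). The expected number of queries is then at least $T/2-\log(1+T/b)/(2h_0)$. So any algorithm satisfying (1) with a sublinear last term needs linearly many labels, even at rank one.

**Contribution** We propose a sampler governed by

$$\Gamma(b)=\sum_{j:\lambda_j>b}\log(\lambda_j/b),$$

which ignores all eigenvalues below $b$. Our main result, Theorem 2, bounds the expected number of queries by $O(\Gamma(b))$ for arbitrary labels. In the setting of (1), where the kernel is normalized and $b\ge1$, its mistake bound has no log-determinant, and the coefficient of the hinge loss can be arbitrarily close to $1/2$. The term $|\mathcal Z|\|\mathbf u\|^2$ is replaced by the overshoot of $\mathbf u$ beyond $[-1,1]$, which is zero for a labeling of a graph.

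The comparison with (1) is not term by term, because our loss and overshoot are summed over all rounds. The example above shows that unqueried rounds must be counted. Theorem 3 also bounds the number of support vectors, and Theorem 4 gives the lower bounds.

## 2 Related Work

For arbitrary labels, Cesa-Bianchi et al. (2006) proved mistake bounds without an a priori label bound. Gaptron (van der Hoeven, 2020) has excess mistakes $O(\|\mathbf u\|^2)$ over a surrogate loss but reads every label. Its label-efficient extension (van der Hoeven et al., 2021) has $O(U\sqrt T)$ excess mistakes and queries against comparators of norm at most $U$. For $[-1,1]$-valued comparators we obtain the order of Gaptron's bound from $O(\Gamma(1))$ labels.

Smaller label counts are known under stochastic assumptions (Cesa-Bianchi et al., 2009; Dekel et al., 2012; Chen et al., 2021). The kernel versions depend on a log-determinant or an effective dimension. Castro et al. (2023) save labels in the experts setting under a stochastic gap. Chen et al. (2022) allow arbitrary labels, but approximate a regression fit instead of bounding sequential mistakes. Offline approximation can already discard the spectral tail (Krieg, 2019). We know of no earlier sequential mistake bound for arbitrary labels whose label cost does so.

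Several of our ingredients are borrowed. Randomizing near the decision boundary comes from Gaptron, and importance weighting from label-efficient prediction (Cesa-Bianchi et al., 2005). Querying in proportion to a variance appears in Chen et al. (2021), and the quadratic potential is that of online ridge regression (Azoury and Warmuth, 2001). Our projection step adapts the threshold rule of Karnin and Liberty (2015). We analyze it with a determinant argument of the kind used by DeVore et al. (2013) and Bhaskara et al. (2019).

**Notation.** Bold lower-case letters are vectors and bold capitals are matrices or operators. We write $\|\mathbf x\|_{\mathbf A}^2=\mathbf x^\top\mathbf A\mathbf x$, $(x)_+=\max\{x,0\}$ and $\operatorname{clip}(x)=\max\{-1,\min\{1,x\}\}$. Logarithms are natural, and $\mathbb E_t$ conditions on the rounds before $t$.

## 3 Problem Setting

A sequence $(\phi_t,y_t)\in\mathcal H\times\{-1,1\}$, $t\le T$, is fixed in advance and is unknown to the learner. Here $\phi_t$ is the feature vector of the $t$-th input in a reproducing kernel Hilbert space $\mathcal H$. At round $t$ the learner sees $\phi_t$, predicts $\hat y_t$, and may then query $y_t$. Let $M$ count the mistakes on all rounds and $Q$ the queries.

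The kernel matrix $\mathbf K_T=(\phi_s^\top\phi_t)_{s,t\le T}$ has eigenvalues $\lambda_1\ge\lambda_2\ge\cdots$. The kernel is *normalized* if $\|\phi_t\|=1$ for all $t$. For $\mathbf u\in\mathcal H$, define the hinge loss and the overshoot by

$$
\ell_t(\mathbf u)=(1-y_t\mathbf u^\top\phi_t)_+,\qquad L_T(\mathbf u)=\sum_t\ell_t(\mathbf u),\qquad S_T(\mathbf u)=\sum_t(|\mathbf u^\top\phi_t|-1)_+^2 .
$$

Projecting $\mathbf u$ onto the span of the inputs preserves these quantities and does not increase its norm. The analysis therefore takes place in that span, whose dimension is at most $T$.

## 4 Online Kernel Projection

A query rule based on the variance of $\phi_t$ pays for all small eigenvalues. We first remove them, online and without labels. Algorithm 1 keeps a projector $\mathbf P$ onto the retained directions and the covariance $\mathbf Y$ of the others. It adds each input gradually, and retains a new direction at the moment an eigenvalue of $\mathbf Y$ reaches $\Delta=eb$.

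**Algorithm 1** OKP: online kernel projection

> **Input:** $b>0$. **Initialize:** $\Delta=eb$, $\mathbf P=\mathbf Y=\mathbf 0$.
>
> At round $t$, set $\alpha=1$ and $\mathbf z_t=\mathbf 0$. Repeat the following pass until $\alpha=0$, then output $\mathbf z_t$.
>
> 1. Set $\mathbf g=(\mathbf I-\mathbf P)\phi_t$, $\mathbf n=(\Delta\mathbf I-\mathbf Y)^{-1}\mathbf g$, $\kappa=\mathbf g^\top\mathbf n$ and $s=\min\{\alpha,1/\kappa\}$, with $1/0=\infty$.
> 2. Update $\mathbf z_t\leftarrow\mathbf z_t+s\mathbf P\phi_t$, $\mathbf Y\leftarrow\mathbf Y+s\mathbf g\mathbf g^\top$ and $\alpha\leftarrow\alpha-s$.
> 3. If $s\kappa=1$, retain $\mathbf v=\mathbf n/\|\mathbf n\|$: update $\mathbf Y\leftarrow\mathbf Y-\Delta\mathbf v\mathbf v^\top$ and $\mathbf P\leftarrow\mathbf P+\mathbf v\mathbf v^\top$.

**Theorem 1.** *The outputs of Algorithm 1 lie in a subspace of dimension $m\le\Gamma(b)$. They satisfy $\|\mathbf z_t\|\le\|\phi_t\|$ and*

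$$\sum_t(\phi_t-\mathbf z_t)(\phi_t-\mathbf z_t)^\top\preceq eb\,\mathbf I. \tag{2}$$

**Remark:** Only kernel evaluations are needed, since an incremental Cholesky factorization gives coordinates for the span of the inputs. There are at most $2T$ passes, and rank-one inverse updates implement each in $O(T^2)$ arithmetic operations. Section 5.2 reduces this cost.

*Proof.* Number the passes of all rounds consecutively. Let $s_i$, $\mathbf g_i$ and $\phi_{(i)}$ be the weight, residual and input of pass $i$. We claim that after every pass $\mathbf P$ is an orthogonal projector and

$$
\mathbf 0\preceq\mathbf Y\prec\Delta\mathbf I,\qquad \mathbf P\mathbf Y=\mathbf 0,\qquad \sum_i s_i\mathbf g_i\mathbf g_i^\top=\mathbf Y+\Delta\mathbf P, \tag{3}
$$

where the sum is over the passes so far.

Suppose this holds before a pass, and let $\mathbf Y'=\mathbf Y+s\mathbf g\mathbf g^\top$. Then $\mathbf P\mathbf Y'=\mathbf 0$. If $s\kappa<1$, the matrix $\Delta\mathbf I-\mathbf Y'$ is positive definite, so (3) is preserved. If $s\kappa=1$, it is positive semidefinite and its kernel is spanned by $\mathbf n$. In that case $\Delta$ is a simple top eigenvalue of $\mathbf Y'$ with eigenvector $\mathbf v$, and $\mathbf P\mathbf v=\mathbf P\mathbf Y'\mathbf v/\Delta=\mathbf 0$. Step 3 therefore restores (3). Every pass ends a round or raises the rank of $\mathbf P$, so the algorithm terminates.

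The weights of one round sum to one. Hence $\mathbf z_t$ is an average of projections of $\phi_t$. It has norm at most $\|\phi_t\|$ and lies in the range of the final $\mathbf P$. Also, $\phi_t-\mathbf z_t$ is the same average of the $\mathbf g_i$ of round $t$. Jensen's inequality and (3) give, for every $\mathbf u$,

$$\sum_t\big(\mathbf u^\top(\phi_t-\mathbf z_t)\big)^2\le\sum_is_i(\mathbf u^\top\mathbf g_i)^2\le\Delta\|\mathbf u\|^2 ,$$

which is (2).

It remains to count the retained directions $\mathbf V=[\mathbf v_1,\dots,\mathbf v_m]$, listed in order of creation. Let $\mathbf X$ and $\mathbf G$ have rows $\sqrt{s_i}\,\phi_{(i)}^\top$ and $\sqrt{s_i}\,\mathbf g_i^\top$. Since $\mathbf X^\top\mathbf X=\sum_t\phi_t\phi_t^\top$, the singular values of $\mathbf X$ are the $\sqrt{\lambda_j}$. By (3), $\mathbf U=\mathbf G\mathbf V/\sqrt\Delta$ has orthonormal columns.

Fix $l\ge j$. In passes after the one that creates $\mathbf v_j$, we have $\mathbf g_i^\top\mathbf v_j=0$. In all other passes $\mathbf v_l$ has not yet been retained, so $\phi_{(i)}^\top\mathbf v_l=\mathbf g_i^\top\mathbf v_l$. Thus

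$$
(\mathbf U^\top\mathbf X\mathbf V)_{jl}=\Delta^{-1/2}\sum_is_i(\mathbf g_i^\top\mathbf v_j)(\mathbf g_i^\top\mathbf v_l)=\sqrt\Delta\;\mathbb I[j=l].
$$

So $\mathbf U^\top\mathbf X\mathbf V$ is triangular with determinant $\Delta^{m/2}$. Its singular values are at most those of $\mathbf X$, whence $(eb)^m\le\lambda_1\cdots\lambda_m$. Taking logarithms gives $m\le\sum_{j\le m}\log(\lambda_j/b)\le\Gamma(b)$. □

## 5 Online Kernel Sampling

A conservative learner enlarges its covariance only after a mistake, so correct predictions never lower its query rate. Our learner enlarges it at every round, using its own prediction as a lightly weighted target. Importance-weighted true labels correct the errors that this introduces.

### 5.1 Self-Labeled Kernel Sampling

**Definition 1.** *Fix $b>0$ and $0<h\le\varepsilon\le1$, and let $\eta=\varepsilon/5$ and $\gamma=\varepsilon h/50$. For the outputs $\mathbf z_t$ of Algorithm 1, set*

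$$\mathbf A_t=b\mathbf I+\gamma\sum_{s\le t}\mathbf z_s\mathbf z_s^\top,\qquad \tau_t=\mathbf z_t^\top\mathbf A_{t-1}^{-1}\mathbf z_t,\qquad p_t=\min\{1,\tau_t\}.$$

*The set of uncertain rounds is $\mathcal I=\{t:\tau_t>1\}$.*

These quantities depend only on the inputs.

**Algorithm 2** SKS: self-labeled kernel sampling

> **Input:** $b,\varepsilon,h$. **Initialize:** $\mathbf q_0=\mathbf 0$. At round $t$:
>
> 1. Obtain $\mathbf z_t$ from Algorithm 1. Set $\mathbf w_t=\mathbf A_{t-1}^{-1}\mathbf q_{t-1}$ and $f_t=\mathbf w_t^\top\mathbf z_t$.
> 2. Predict a random $\hat y_t\in\{-1,1\}$ with mean $\operatorname{clip}(f_t/(1-\eta))$.
> 3. Independently, query $y_t$ with probability $p_t$.
> 4. Set $a_t=1/\tau_t$ if $y_t$ was queried and $y_tf_t<1-\eta$. Otherwise set $a_t=0$.
> 5. Update $\mathbf q_t=\mathbf q_{t-1}+(\eta a_ty_t+\gamma\hat y_t)\mathbf z_t$.

**Theorem 2.** *For every sequence and every $\mathbf u\in\mathcal H$, Algorithm 2 satisfies*

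$$
\mathbb E[M]\le\frac{1+\varepsilon}2L_T(\mathbf u)+\frac{9b}{\varepsilon}\|\mathbf u\|^2+\frac h6S_T(\mathbf u)+2|\mathcal I|,
\qquad
|\mathcal I|\le\mathbb E[Q]\le\frac{60\,\Gamma(b)}{\varepsilon h}.
$$

*If $b\ge\max_t\|\phi_t\|^2$, in particular if the kernel is normalized and $b\ge1$, then $\mathcal I$ is empty.*

*Proof.* Write $\ell_t=\ell_t(\mathbf u)$, $r_t=\mathbf u^\top(\phi_t-\mathbf z_t)$ and $R=\sum_tr_t^2$. Let $m_t$ be the conditional probability of a mistake at round $t$. We use the potential

$$D_t=\frac1{2\eta}\|\mathbf w_{t+1}-\mathbf u\|_{\mathbf A_t}^2,\qquad D_0=\frac{b\|\mathbf u\|^2}{2\eta}.$$

*One round.* Let $\mathbf w'=\mathbf w_t+\eta a_ty_t\mathbf A_{t-1}^{-1}\mathbf z_t$. Since $a_t^2\tau_t=a_t$,

$$\frac1{2\eta}\|\mathbf w'-\mathbf u\|^2_{\mathbf A_{t-1}}=D_{t-1}+a_tF_t,\qquad F_t=y_tf_t-y_t\mathbf u^\top\mathbf z_t+\frac\eta2 .$$

The function $\mathbf w\mapsto\|\mathbf w-\mathbf w'\|^2_{\mathbf A_{t-1}}+\gamma(\mathbf w^\top\mathbf z_t-\hat y_t)^2$ is a nonnegative quadratic with Hessian $2\mathbf A_t$ and minimizer $\mathbf w_{t+1}$. Its value at $\mathbf u$ is therefore at least $\|\mathbf u-\mathbf w_{t+1}\|^2_{\mathbf A_t}$. As $\gamma/(2\eta)=h/20$,

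$$D_t-D_{t-1}\le a_tF_t+\frac h{20}(\mathbf u^\top\mathbf z_t-\hat y_t)^2. \tag{4}$$

*The queried label.* Put $c_t=1/\max\{1,\tau_t\}$. Then

$$\mathbb E_t[a_tF_t]\le c_t\,\mathbb I[y_tf_t<1-\eta]\,F_t .$$

This is an equality if $\tau_t>0$. If $\tau_t=0$, then $\mathbf z_t=\mathbf 0$, $a_t=0$ and $F_t>0$, so it also holds.

From $-y_t\mathbf u^\top\phi_t\le\ell_t-1$ and $|r_t|\le\eta/2+r_t^2/(2\eta)$, we get

$$F_t\le-(1-\eta-y_tf_t)+\ell_t+\frac{r_t^2}{2\eta}.$$

The prediction rule gives $2(1-\eta)m_t\le(1-\eta-y_tf_t)_+$. Moreover $0<c_t\le1$, and $c_t=1$ outside $\mathcal I$. Hence

$$\mathbb E_t[a_tF_t]\le-2(1-\eta)m_t+2\,\mathbb I[t\in\mathcal I]+\ell_t+\frac{r_t^2}{2\eta}. \tag{5}$$

*The predicted label.* Let $v_t=\operatorname{clip}(\mathbf u^\top\phi_t)$ and $o_t=\mathbf u^\top\phi_t-v_t$, so that $\sum_to_t^2=S_T(\mathbf u)$. We have $|v_t-y_t|\le\ell_t$ and $|v_t-\hat y_t|\le2$. Therefore

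$$\mathbb E_t(v_t-\hat y_t)^2\le2\,\mathbb E_t|v_t-\hat y_t|\le2\ell_t+4m_t.$$

Apply $(x+y+z)^2\le4x^2+4y^2+2z^2$ to $\mathbf u^\top\mathbf z_t-\hat y_t=-r_t+o_t+(v_t-\hat y_t)$. This yields

$$\frac h{20}\,\mathbb E_t(\mathbf u^\top\mathbf z_t-\hat y_t)^2\le\frac h5\big(r_t^2+o_t^2+\ell_t+2m_t\big). \tag{6}$$

*Mistakes.* Insert (5) and (6) into (4), sum over $t$, and use $D_T\ge0$:

$$
\Big(2-2\eta-\frac{2h}5\Big)\mathbb E[M]\le\Big(1+\frac h5\Big)L_T(\mathbf u)+\frac h5S_T(\mathbf u)+2|\mathcal I|+\frac{b\|\mathbf u\|^2}{2\eta}+\Big(\frac1{2\eta}+\frac h5\Big)R .
$$

The coefficient on the left is at least $2-4\varepsilon/5\ge6/5$. We also have $1+\varepsilon/5\le\frac{1+\varepsilon}2(2-4\varepsilon/5)$ and $1/(2\eta)+h/5\le2.7/\varepsilon$. Thus

$$
\mathbb E[M]\le\frac{1+\varepsilon}2L_T(\mathbf u)+\frac h6S_T(\mathbf u)+2|\mathcal I|+\frac9{4\varepsilon}\big(b\|\mathbf u\|^2+R\big). \tag{7}
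$$

So far the $\mathbf z_t$ could have been any fixed vectors. By (2), $R\le eb\|\mathbf u\|^2$, and $1+e<4$ gives the mistake bound.

*Queries.* Clearly $|\mathcal I|\le\sum_tp_t=\mathbb E[Q]$. Since $\gamma p_t\le1/50$ and $\log(1+x)\ge x/(1+x)$, we have $\gamma p_t\le1.02\log(1+\gamma\tau_t)$. Let $\nu_1\ge\nu_2\ge\cdots$ be the eigenvalues of $\sum_t\mathbf z_t\mathbf z_t^\top$. By Theorem 1, at most $m\le\Gamma(b)$ of them are nonzero. The matrix determinant lemma gives

$$\sum_t\log(1+\gamma\tau_t)=\log\frac{\det\mathbf A_T}{\det\mathbf A_0}=\sum_{j\le m}\log(1+\gamma\nu_j/b).$$

By (2) and Weyl's inequality for singular values, $\sqrt{\nu_j}\le\sqrt{\lambda_j}+\sqrt{eb}$. Hence $\nu_j\le7.1\max\{\lambda_j,b\}$, and the $j$-th summand is at most $0.142+(\log(\lambda_j/b))_+$. We conclude that

$$\mathbb E[Q]\le\frac{1.02}{\gamma}\big(0.142\,m+\Gamma(b)\big)\le\frac{60\,\Gamma(b)}{\varepsilon h}.$$

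Finally, $\tau_t\le\|\mathbf z_t\|^2/b\le\|\phi_t\|^2/b$, which proves the last claim. □

**Remark:** For a normalized kernel, $b\ge1$ and $\varepsilon=h=1$, the theorem reads

$$\mathbb E[M]\le L_T(\mathbf u)+9b\|\mathbf u\|^2+S_T(\mathbf u)/6,\qquad \mathbb E[Q]\le60\,\Gamma(b)\le60\,r_b\log T,$$

where the numerical rank $r_b$ counts the eigenvalues above $b$. We always have $\Gamma(b)\le\log\det(\mathbf I+\mathbf K_T/b)$, and the gap can be exponential. If all off-diagonal kernel values equal $1/2$, then $\Gamma(1)\le\log T$. The rank is $T$, and both the log-determinant and the effective dimension $\sum_j\lambda_j/(\lambda_j+b)$ are at least $(T-1)/(2b+1)$.

**Remark:** For a normalized kernel, a target rank $k$ can be supplied instead of $b$. At round $t$ use the least $b\in\{1,2,4,\dots\}$ with $b\ge\lambda_{k+1}(\mathbf K_t)$, and restart when it changes. By interlacing, $b$ never decreases and each phase has at most $k$ eigenvalues above its $b$. Summing Theorem 2 over the $O(\log T)$ phases replaces $9b$ by $36\max\{1,\lambda_{k+1}\}$ and uses $O(k\log^2T/(\varepsilon h))$ labels.

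### 5.2 Sampling the Support Vectors

Algorithm 1 stores all unlabeled inputs. To avoid this, we precede it with online ridge leverage sampling (Cohen et al., 2016; Calandriello et al., 2017).

**Algorithm 3** SKS with a dictionary

> **Input:** $b,\varepsilon,h,T$. **Initialize:** $\beta=b/(4+8\log T)$, $\mathbf B_0=\beta\mathbf I$, $\mathcal D=\emptyset$. At round $t$:
>
> 1. Set $\pi_t=\min\{1,\phi_t^\top\mathbf B_{t-1}^{-1}\phi_t\}$.
> 2. With probability $\pi_t$, add $\phi_t$ to $\mathcal D$ and set $\mathbf B_t=\mathbf B_{t-1}+\phi_t\phi_t^\top/\pi_t$. Otherwise set $\mathbf B_t=\mathbf B_{t-1}$.
> 3. Set $\mathbf d_t=\beta\mathbf B_{t-1}^{-1}\phi_t$ if $\pi_t<1$, and $\mathbf d_t=\mathbf 0$ otherwise.
> 4. Pass $\psi_t=\phi_t-\mathbf d_t$ to Algorithm 2, run with parameters $4b,\varepsilon,h$ and independent randomness.

The operator $\mathbf I-\beta\mathbf B_{t-1}^{-1}$ is a contraction into the span of $\mathcal D$. Hence $\psi_t$ lies in that span and $\|\psi_t\|\le\|\phi_t\|$. The space and the amortized time per round are thus $O(|\mathcal D|^2)$, for the final dictionary $\mathcal D$.

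**Theorem 3.** *For a normalized kernel, $b\ge1$ and every $\mathbf u\in\mathcal H$, Algorithm 3 satisfies*

$$
\mathbb E[M]\le\frac{1+\varepsilon}2L_T(\mathbf u)+\frac{61b}\varepsilon\|\mathbf u\|^2+\frac h6S_T(\mathbf u),\qquad \mathbb E[Q]\le\frac{60\,\Gamma(b)}{\varepsilon h}+1,
$$

*and $\mathbb E|\mathcal D|\le(6+12\log T)\log\det(\mathbf I+\mathbf K_T/b)$.*

*Proof.* Each stored point at least doubles $\det\mathbf B_t$, and $\mathbb E\mathbf B_T=\beta\mathbf I+\sum_t\phi_t\phi_t^\top$. By concavity,

$$\mathbb E|\mathcal D|\log2\le\log\det(\mathbf I+\mathbf K_T/\beta)\le(b/\beta)\log\det(\mathbf I+\mathbf K_T/b).$$

Let $\mathbf N_t=\beta(\mathbf B_{t-1}^{-1}-\mathbf B_t^{-1})\succeq\mathbf 0$, so that $\sum_t\mathbf N_t\preceq\mathbf I$. The Sherman–Morrison formula gives $\mathbb E_t\mathbf N_t\succeq\mathbf d_t\mathbf d_t^\top/(2\beta)$, with equality when $\pi_t<1$. Hence $\mathbf W=\sum_t\mathbf d_t\mathbf d_t^\top$ satisfies $\mathbb E\mathbf W\preceq2\beta\mathbf I\preceq(b/2)\mathbf I$.

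Condition on the coins of step 2. The $\mathbf z_t$ are then fixed, $\mathcal I$ is empty, and (7) holds for the original $\phi_t$ with $4b$ in place of $b$. Theorem 1 gives $R\le2\mathbf u^\top\mathbf W\mathbf u+8eb\|\mathbf u\|^2$. Taking expectations and using $\frac94(5+8e)<61$ proves the mistake bound.

For the queries we use a consequence of Lieb's theorem (Tropp, 2012, Corollary 3.3): for a fixed symmetric $\mathbf H$ and a random symmetric $\mathbf X$,

$$\mathbb E\operatorname{tr}\exp(\mathbf H+\mathbf X)\le\operatorname{tr}\exp(\mathbf H+\log\mathbb Ee^{\mathbf X}).$$

Since $e^{-x}\le1-x/2$ on $[0,1]$, we have $\log\mathbb E_te^{-\mathbf N_t}\preceq-\frac12\mathbb E_t\mathbf N_t$. Induction on $t$ gives

$$\mathbb E\operatorname{tr}\exp\Big(\sum_t\big(\tfrac12\mathbb E_t\mathbf N_t-\mathbf N_t\big)\Big)\le T.$$

By Markov's inequality, with probability at least $1-1/T$ the exponent is at most $(2\log T)\mathbf I$. On this event $\mathbf W\preceq4\beta(1+2\log T)\mathbf I=b\mathbf I$. The $j$-th kernel eigenvalue of the $\psi_t$ is then at most $(\sqrt{\lambda_j}+\sqrt b)^2\le4\max\{\lambda_j,b\}$. So their spectral sum at threshold $4b$ is at most $\Gamma(b)$, and Theorem 2 applies. The complementary event adds at most one expected query. □

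## 6 Optimality and Application

### 6.1 Lower Bounds

Fix $C,b\ge1$ and $h\in(0,1]$. Call a sampler with known horizon $T$ *accurate* if, on every normalized sequence of length $T$ and for every $\mathbf u$,

$$\mathbb E[M]\le C\big(L_T(\mathbf u)+b\|\mathbf u\|^2\big)+hS_T(\mathbf u).$$

Algorithm 2 with $\varepsilon=1$ is accurate for $C=9$.

**Theorem 4.** *Let $\rho=\lceil40C\rceil$. The following hold for every accurate sampler.*

*(a) Let $\lambda_1\ge\dots\ge\lambda_r$ be any positive integers with sum $T$. There is a sequence with exactly these nonzero kernel eigenvalues on which*

$$\mathbb E[Q]\ge\frac{\Gamma(4\rho b)}{3\log\rho}.$$

*(b) Let $J\ge1$ be an integer, and let $T$ be sufficiently large in terms of $J,C,b,h$. There is a separable sequence of rank between $J$ and $O(J\log(2/h))$ on which*

$$\mathbb E[Q]\ge\frac{cJ\log T}h\ge\frac{c'\,\Gamma(b)}{h\log(2/h)},$$

*where $c,c'>0$ depend only on $C$.*

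*Proof.* A *run* is a block of consecutive copies of one labeled example.

(a) Take orthonormal vectors $\xi_1,\dots,\xi_r$. For $j\ge1$ let $n_j=\lceil b\rceil\rho^j$ and $k_j=|\{i:\lambda_i\ge2n_j\}|$. Epoch $j$ contains one run of $n_j$ copies of $\xi_i$ for each $i\le k_j$. Each run has an independent fair label. The epochs use $\xi_i$ at most $\lambda_i$ times, and we append the missing copies with label $1$. The spectrum is then as required.

Call $j$ *regular* if $k_j\ge1$ and $k_l\le4^{j-l}k_j$ for all $l<j$. Every other $j$ has $k_j\le\sum_{l<j}4^{l-j}k_l$. The regular epochs therefore carry at least two thirds of $\sum_jk_j$.

Fix a regular $j$. At most $k_jn_j\sum_{i\ge1}(4/\rho)^i=4k_jn_j/(\rho-4)$ rounds precede it. Cut the sequence after this epoch and repeat its last example up to time $T$. This does not change the sampler's behavior during the epoch.

Let $\mathbf u$ be the sum of the $\xi_i$, $i\le k_j$, signed by their labels in epoch $j$. On the modified sequence,

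$$S_T(\mathbf u)=0,\qquad L_T(\mathbf u)\le\frac{8k_jn_j}{\rho-4},\qquad b\|\mathbf u\|^2\le\frac{k_jn_j}\rho.$$

Accuracy bounds the expected mistakes in epoch $j$ by $9Ck_jn_j/(\rho-4)\le k_jn_j/4$.

Given the past and the sampler's coins, the event that a run receives no query does not depend on its label. On this event, neither do the predictions in the run. So the run causes at least $(n_j/2)\Pr(\text{no query in the run})$ expected mistakes. It follows that epoch $j$ has at least $k_j/2$ expected queries. Summing over regular epochs,

$$\mathbb E[Q]\ge\frac13\sum_jk_j=\frac13\sum_i\Big(\Big\lfloor\log_\rho\frac{\lambda_i}{2\lceil b\rceil}\Big\rfloor\Big)_+\ge\frac{\Gamma(4\rho b)}{3\log\rho}.$$

Some fixed labeling attains this average.

(b) Let $N=1+\lfloor1/(256h)\rfloor$ and $d=1+\lfloor16\log N\rfloor$. There are unit vectors $\xi_1,\dots,\xi_N\in\mathbb R^d$ with $|\xi_i^\top\xi_l|\le1/2$ for $i\ne l$. Indeed, by Hoeffding's inequality, normalized random sign vectors fail with probability at most $N^2e^{-d/8}<1$.

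Place the $N$ points $(1,\xi_i)/\sqrt2$ in each of $J$ orthogonal copies of $\mathbb R^{d+1}$. Epoch $j$ contains one run of length $n_j=11J\lceil b\rceil\rho^j$ for each of these $JN$ points, always with label $-1$. Use as many full epochs as fit, then repeat the last example. For large $T$ there are at least $\log T/(2\log\rho)$ epochs. The comparator equal to $(-\sqrt2,\mathbf 0)$ in every copy has no loss and no overshoot, so $\mathbb E[M]\le2CbJ$.

Fix a run in epoch $j$, with point $(1,\xi_i)/\sqrt2$. Form a second sequence that agrees with the first before this run, and then repeats this point with label $+1$ until time $T$. In the corresponding copy, change the comparator to $\sqrt2(-3,4\xi_i)$. Its value is $1$ at the chosen point and lies in $[-5,-1]$ at the other points of that copy. On the second sequence,

$$\|\mathbf u\|^2\le50J,\qquad L_T(\mathbf u)\le\frac{2n_j}{\rho-1},\qquad S_T(\mathbf u)\le32(N-1)n_j.$$

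Run the sampler on both sequences with the same coins. If the chosen run receives no query, its $n_j$ predictions coincide, and each is wrong on one of the two sequences. Hence

$$n_j\Pr(\text{no query in the run})\le52CbJ+\frac{2Cn_j}{\rho-1}+32h(N-1)n_j\le\frac{3n_j}8 .$$

Each run of the first sequence is thus queried with probability at least $5/8$, and $\mathbb E[Q]\ge5JN\log T/(16\log\rho)$. The claim follows from $N\ge1/(256h)$ and $\Gamma(b)\le J(d+1)\log T$. □

**Remark:** For constant $\varepsilon$ and $h$, part (a) matches Theorem 2 up to constant factors in the label count and in $b$. Part (b) shows that the overshoot term cannot be deleted while keeping $O(\Gamma(b))$ labels, or even $O(r\log T)$ labels.

### 6.2 Vertex Classification

Consider a known connected weighted graph on $n$ vertices, with Laplacian $\mathbf L$ and eigenvalues $0=\mu_1<\mu_2\le\dots\le\mu_n$. Distinct vertices arrive in an arbitrary order. For $\mathbf f\in\{-1,1\}^n$, let $\operatorname{cut}(\mathbf f)$ be the weight of the edges it cuts, and $\operatorname{err}(\mathbf f)$ its number of errors on the sequence.

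**Corollary 1.** *For $1\le k<n$ and $\varepsilon\in(0,1]$, a polynomial-time sampler has $\mathbb E[Q]\le60k\log n/\varepsilon^2$ and, for every $\mathbf f$,*

$$\mathbb E[M]\le(1+\varepsilon)\operatorname{err}(\mathbf f)+\frac{36\operatorname{cut}(\mathbf f)}{\varepsilon\mu_{k+1}}+\frac9\varepsilon+\frac{120k\log n}{\varepsilon^2}.$$

*Proof.* Use the kernel $(\mathbf L+\delta\mathbf I)^{-1}$ with $\delta=\mu_{k+1}/n$, and set $b=1/\mu_{k+1}$ and $h=\varepsilon$. At most $k$ eigenvalues of this kernel exceed $b$, and none exceeds $nb$. By interlacing, $\Gamma(b)\le k\log n$.

The feature vectors are the columns of $(\mathbf L+\delta\mathbf I)^{-1/2}$, so $\mathbf u=(\mathbf L+\delta\mathbf I)^{1/2}\mathbf f$ takes the values $\mathbf f$. Thus $S_T(\mathbf u)=0$, $L_T(\mathbf u)=2\operatorname{err}(\mathbf f)$ and $b\|\mathbf u\|^2=4\operatorname{cut}(\mathbf f)/\mu_{k+1}+1$. Apply Theorem 2. □

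**Remark:** Suppose that a bounded-degree unweighted graph consists of $k$ expanders joined by further edges, and that all its vertices arrive. Then $\mu_{k+1}=\Omega(1)$. For the true labeling $\mathbf y$, the sampler makes $O(\operatorname{cut}(\mathbf y)+k\log n)$ mistakes from $O(k\log n)$ labels, although the log-determinant is $\Omega(n)$. Unlike offline label selection (Cesa-Bianchi et al., 2010; John et al., 2026), it can query a vertex only when that vertex arrives.

## 7 Conclusion

We have shown that online kernel sampling with arbitrary labels can keep a hinge-loss mistake bound while paying only for the eigenvalues above the regularization level. For normalized kernels, $b\ge1$ and $[-1,1]$-valued comparators, the excess mistakes depend on neither the horizon nor the rank. The guarantees hold in expectation for sequences fixed in advance. We do not claim that the dependence on $\varepsilon$ is optimal, and a factor $\log(2/h)$ remains between the bounds in $h$.
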